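# Decentralized Stochastic Optimization that Reveals Nothing Beyond the Local Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradients carry more information than optimization needs. Their mean defines the problem, whereas their distribution describes individual data records. We show that private random stepsizes do not remove this surplus: an eavesdropper who follows the whole run can recover the distribution of per-sample gradients, which in common models is the training set. We then remove the surplus exactly. A polynomial-time procedure turns $n$ sampled gradients in a ball of radius $G$ in $\mathbb{R}^d$ into one unbiased vector whose law depends only on the expected gradient. The resulting decentralized algorithm uses no encryption and converges to the exact optimum. Any two data sets with the same local objectives give identically distributed infinite transcripts. The mean squared error of the shared gradient is of order $G^2(d/n+d^2/n^2)$, which we prove optimal within a factor of three for every $n$ and $d$. For strongly convex problems, this form of privacy multiplies the minimax error by a factor of order $d$, even for a centralized procedure, and our algorithm attains that rate.

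## I. Introduction

In decentralized stochastic gradient descent (SGD), agents minimize the average of their objectives by exchanging updates computed from small batches of local data. Raw records never leave an agent, but they can often be reconstructed from the updates [2], [3].

Several defenses are available. Differential privacy perturbs the messages and bounds the influence of a change in the data [4]–[6]. Encryption conceals the messages at a considerable computational cost [7]. A third approach draws protection from randomness inside the algorithm [1], [8], [9]. In particular, Wang and Poor [1] multiply every gradient coordinate by a private random stepsize. Their goal is exact convergence together with privacy against an adversary who reads all messages, with no encryption and no additional traffic. They prove convergence, and they bound the error of estimating a gradient from one product of a stepsize and that gradient.

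An eavesdropper, however, sees a long sequence of messages generated near a single point. What can be learned from them is governed by the law of a message. This law has to depend on the expected gradient if the message is to be an unbiased estimate of it. We ask whether the law can depend on *nothing else*, and at what cost. We insist on exact independence, because a fixed discrepancy per message can accumulate over an unlimited run.

In one dimension the answer is classical: round each bounded sample at random to an endpoint of its range. Rounding all coordinates of a vector fails, since it exposes their correlations. Spending each sample on one coordinate works, but has mean squared error of order $d^2G^2/n$. Bernoulli factories [11] and the "expectations from samples" methods of [12] produce discrete outputs whose laws depend exactly on unknown means, using a random and unbounded number of samples. Recent work on sampling and on statistical reductions removes the effect of the noise distribution approximately, by covariance correction [13], signed kernels [14], or rejection sampling [15]. We know of no earlier rule that is exact, uses a fixed batch, runs in polynomial time, and has the optimal variance.

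Our construction borrows from quantum statistics, where the law of a measurement depends on an ensemble only through its average. For $d=3$, the law that we generate is that of a known joint measurement on $n$ qubits [16], [17], and our bias correction corresponds to the qubit case of [18]. We extend this law to every dimension and give an exact algorithm that generates it from ordinary samples. The algorithm combines a deterministic flow with random clocks, a device familiar from piecewise deterministic samplers [19].

This paper makes four contributions: 1) We prove that, under mild nondegeneracy conditions, the transcript of the algorithm in [1] discloses the distribution of per-sample gradients; 2) We construct an unbiased minibatch gradient whose law depends only on its mean, which is our main result (Theorem 2); 3) We obtain a decentralized algorithm that converges exactly and, over an infinite horizon, discloses nothing beyond the local objectives to eavesdroppers or coalitions; 4) We prove matching lower bounds, both for one message and for arbitrary procedures with the same guarantee.

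Sec. II states the model. Sec. III presents the attack and the new algorithm, and Sec. IV determines the law of the shared gradient. Secs. V, VI, and VII treat convergence, privacy, and optimality. Sec. VIII concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $\mathbb{B}$ and $\mathbb{S}$ are the closed unit ball and the unit sphere of $\mathbb{R}^d$. The uniform probability measure on $\mathbb{S}$ is $\sigma$, and $\operatorname{div}$ is the divergence on $\mathbb{S}$. We write $t_+=\max\{t,0\}$, $\delta_a$ for the point mass at $a$, and $\mathrm{KL}$ for relative entropy. $\mathbb{E}_k$ denotes expectation given everything before iteration $k$. We assume $d\ge2$.

## II. Problem Formulation

A network of $m$ agents solves

$$\min_{x\in\mathbb{R}^d}F(x)=\frac1m\sum_{j=1}^m f_j(x),\qquad f_j(x)=\mathbb{E}_{\xi\sim\mathcal{D}_j}[\ell_j(x,\xi)].\tag{1}$$

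The losses $\ell_j$ are public. The distribution $\mathcal{D}_j$ is private, and agent $j$ can draw independent samples from it. In empirical risk minimization, $\mathcal{D}_j$ is uniform on the agent's records, which are sampled with replacement.

**Assumption 1.** For every $j$:

1. $\nabla\ell_j(\cdot,\xi)$ is continuous, $\mathbb{E}[\nabla\ell_j(x,\xi)]=\nabla f_j(x)$, and $\nabla f_j$ is $L$-Lipschitz.
2. There are a public constant $G$ and a public $L$-Lipschitz map $c_j$ with $\|\nabla\ell_j(x,\xi)-c_j(x)\|\le G$ for all $x$ and $\xi$.

The second condition covers bounded gradients and Lipschitz losses with a quadratic regularizer. It also covers the sensor estimation problem of [1] with public measurement matrices and bounded measurements. Remark 5 shows that a bound of this kind is necessary.

**Assumption 2.** The coupling matrix $W=(w_{ij})$ is nonnegative and doubly stochastic, and $\rho=\|W-\mathbf{1}\mathbf{1}^T/m\|<1$. Agent $j$ sends messages to agent $i$ only if $w_{ij}>0$.

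The *transcript* is the infinite sequence of messages on all links. We consider two adversaries, both with unlimited computing power:

- An *eavesdropper* observes the transcript.
- An *honest-but-curious coalition* follows the protocol. It observes the transcript together with the samples and random choices of its members.

**Definition 1.** An algorithm is *perfectly private* if the law of each adversary's observations is unchanged whenever the distributions $\mathcal{D}_j$ outside the coalition are replaced by others with the same functions $\nabla f_j$.

This is a conditional form of perfect privacy in the information-theoretic sense [10]. It does not conceal the functions $\nabla f_j$ themselves. Theorem 4 will also limit what our algorithm discloses about them.

## III. A Perfectly Private Decentralized Stochastic Gradient Algorithm

We first explain why random stepsizes are insufficient. The algorithm of [1] is

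$$x_i^{k+1}=\sum_j v_{ij}^k,\qquad v_{ij}^k=w_{ij}x_j^k-b_{ij}^k\Lambda_j^kg_j^k,\tag{2}$$

where $g_j^k=\nabla\ell_j(x_j^k,\xi_j^k)$. The private coefficients satisfy $\sum_i b_{ij}^k=1$, and $v_{jj}^k$ is never transmitted. The private matrix $\Lambda_j^k$ is diagonal. Its entries $\lambda_{jp}^k$ have a common mean and a common variance, and they are independent of each other, of the past, and of $\xi_j^k$. We take their laws to be public, atomless, and supported on positive numbers. Define

$$\omega_k=\frac{(\mathbb{E}\lambda_{j1}^k)^2}{\mathbb{E}(\lambda_{j1}^k)^2}\in(0,1].$$

**Theorem 1.** *Consider (2) under Assumptions 1 and 2. Suppose that agent $j$ has two neighbors $i,i'\ne j$. Suppose also that, almost surely, $x_j^k$ converges to a point $x^\infty$ and, for every $k$, the vector $g_j^k$ has at least two nonzero coordinates and $b_{ij}^k/w_{ij}\ne b_{i'j}^k/w_{i'j}$. Then the transcript almost surely determines:*

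1. *$x_j^k$ and $\Lambda_j^kg_j^k$ for all $k\ge1$;*
2. *the joint law of the coordinates in $I$ of $\nabla\ell_j(x^\infty,\xi)$, $\xi\sim\mathcal{D}_j$, for every $I\subseteq\{1,\dots,d\}$ with $\sum_k\omega_k^{|I|}=\infty$.*

*Proof.* Part I: Put $z^k=\Lambda_j^kg_j^k$. The points $v_{ij}^k/w_{ij}$ and $v_{i'j}^k/w_{i'j}$ are distinct and lie on the line $\mathcal{L}^k=x_j^k+\mathbb{R}z^k$, so this line is known. Since $\sum_i v_{ij}^k=x_j^k-z^k$, we have

$$x_j^{k+1}=x_j^k-z^k+r^k,\qquad r^k=\sum_{l\ne j}(v_{jl}^k-v_{lj}^k),\tag{3}$$

and $r^k$ is observed. Thus $x_j^{k+1}$ lies on both $\mathcal{L}^k+r^k$ and $\mathcal{L}^{k+1}$. These lines are almost surely not parallel, because the ratio of two nonzero coordinates of $z^{k+1}$ is atomless given the past and $g_j^{k+1}$. Their intersection gives $x_j^{k+1}$, and (3) then gives $z^k$ for $k\ge1$.

Part II: Fix $J\subseteq I$, signs $\epsilon_p$, and rational exponents $t_p\in(0,1]$. Set

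$$\chi(g)=\prod_{p\in J}(\epsilon_pg_p)_+^{t_p},\qquad Z_k=\frac{\chi(z^k)}{\prod_{p\in J}\mathbb{E}(\lambda_{jp}^k)^{t_p}}.$$

The eavesdropper can compute $Z_k$. Independence and dominated convergence give

$$\mathbb{E}_kZ_k=\mathbb{E}_\xi\,\chi(\nabla\ell_j(x_j^k,\xi))\longrightarrow\mathbb{E}_\xi\,\chi(\nabla\ell_j(x^\infty,\xi)).\tag{4}$$

The function $t\mapsto\log\mathbb{E}\lambda^t$ is convex, so $\mathbb{E}\lambda^{2t}/(\mathbb{E}\lambda^t)^2$ is nondecreasing on $(0,1]$. Hence $\mathbb{E}_kZ_k^2\le C/\eta_k$, where $\eta_k=\omega_k^{|I|}$ and $C$ is finite on every convergent path.

Let $H_k=\sum_{l=1}^k\eta_l$. The martingale differences $\eta_k(Z_k-\mathbb{E}_kZ_k)/H_k$ have total conditional variance at most $C\sum_k\eta_k/H_k^2<\infty$. Their sum therefore converges almost surely. By Kronecker's lemma, $H_k^{-1}\sum_{l=1}^k\eta_lZ_l$ converges to the limit in (4).

By the full Müntz theorem [21], the constants and the powers with rational exponents in $(0,1]$ span a dense subspace of $C[0,R]$ for every $R$. Hence the countably many functions $\chi$ span a dense subspace of $C([-R,R]^I)$. Their expectations determine the required law, which has compact support. ∎

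**Remark 1.** The convergence conditions in [1] include $\sum_k\mathbb{E}\lambda_{j1}^k=\infty$ and $\sum_k\mathbb{E}(\lambda_{j1}^k)^2<\infty$. By the Cauchy–Schwarz inequality they force $\sum_k\omega_k=\infty$, so the law of each coordinate is always disclosed. The uniform stepsizes analyzed in [1] have $\omega_k=3/4$, so the entire law is disclosed. For a finite data set, its atoms are the gradients of the individual records. In logistic regression with an intercept, each such gradient determines the features and the label. The entropy bound of [1] conditions on a single product and does not capture this effect.

**Remark 2.** No other choice of data-independent multiplicative or additive noise makes the law depend only on the mean. Let $Y=\sum_lA_lg_l+Z$, where $(A_1,\dots,A_n,Z)$ is square integrable and independent of the i.i.d. samples $g_l$. Replacing every sample by its mean lowers $\mathbb{E}\|Y\|^2$ by $\sum_l\mathbb{E}\operatorname{tr}(A_l\operatorname{Cov}(g_1)A_l^T)$. For a nonsingular covariance, this is positive unless all $A_l$ vanish.

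The noise must therefore respond to the samples. The following procedure maintains a direction $u\in\mathbb{S}$ and a list of unit vectors.

**Algorithm 1.** The inputs are $n$ vectors in $\mathbb{B}$. Start with $u\sim\sigma$ and an empty list. For each input $z$ in turn, let $(a_1,\dots,a_s)$ be the current list, put $\kappa=s+d-1$, and perform four steps.

1. *Round.* Set $a=\pm z/\|z\|$ with probabilities $(1\pm\|z\|)/2$. If $z=0$, use a fixed unit vector in place of $z/\|z\|$.
2. *Swap.* With probability $s/(\kappa+s)$, exchange $a$ with a uniformly chosen entry of the list.
3. *Move.* Let $u$ follow $\dot u=a-\langle a,u\rangle u$ until the first of $s+1$ independent clocks rings. At position $u$, their rates are
$$\beta_0(u)=\kappa(1+\langle a,u\rangle),\qquad \beta_l(u)=\frac{1-\langle a,a_l\rangle}{1+\langle a_l,u\rangle}\quad(1\le l\le s).\tag{5}$$
4. *Update.* If clock $0$ rang, append $a$ to the list. If clock $l\ge1$ rang, discard both $a$ and $a_l$.

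With $s$ the final length of the list, output

$$Y=\frac{s+d-1}{n}\,u.\tag{6}$$

The decentralized algorithm starts from public points $x_j^0$ and uses public stepsizes $\lambda^k>0$. At iteration $k$, agent $j$ draws $n$ samples $\xi$ and applies Algorithm 1 to the vectors $(\nabla\ell_j(x_j^k,\xi)-c_j(x_j^k))/G$. With $Y_j^k$ the output, the update is

$$y_j^k=c_j(x_j^k)+GY_j^k,\qquad v_{ij}^k=w_{ij}(x_j^k-\lambda^ky_j^k),\qquad x_i^{k+1}=\sum_jv_{ij}^k.\tag{7}$$

As in (2), one vector is sent to each neighbor per iteration.

**Remark 3.** The flow in Step 3 is explicit:

$$\varphi_t(u)=\frac{u-\langle a,u\rangle a+N'(t)a}{N(t)},\qquad N(t)=\cosh t+\langle a,u\rangle\sinh t.\tag{8}$$

Along it, each rate is a ratio of quadratics in $e^t$ and has an elementary integral. The ringing time is found by equating the integrated total rate to a standard exponential variable. The clock is then chosen in proportion to the rates. Algorithm 1 thus needs $O(n^2d)$ arithmetic operations and the solution of $n$ monotone scalar equations. Our statements assume exact real arithmetic and a fixed schedule for sending messages.

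## IV. Distribution Analysis of the Shared Gradient

We begin with Step 3. For fixed $a,a_1,\dots,a_s\in\mathbb{S}$, define

$$\Phi(u)=\prod_{l=1}^s(1+\langle a_l,u\rangle),\qquad \Psi(u)=\kappa\Phi(u)+(1+\langle a,u\rangle)\sum_{l=1}^s\Phi_l(u),$$

where $\Phi_l$ is the product $\Phi$ with its $l$th factor omitted.

**Lemma 1.** *Suppose that Step 3 starts from the finite measure $\Psi\,d\sigma$. Then almost every trajectory stops in finite time. The stopping position has measure*

$$\kappa(1+\langle a,u\rangle)\Phi(u)\,d\sigma\ \ \text{for clock }0,\qquad(1-\langle a,a_l\rangle)\Phi_l(u)\,d\sigma\ \ \text{for clock }l\ge1.$$

*Proof.* Let $v(u)=a-\langle a,u\rangle u$ and $\beta=\sum_{l=0}^s\beta_l$. We have $\operatorname{div}v=-(d-1)\langle a,u\rangle$ and

$$\langle v,a_l\rangle=(1+\langle a,u\rangle)-(1-\langle a,a_l\rangle)-\langle a,u\rangle(1+\langle a_l,u\rangle).$$

The product rule therefore gives

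$$\operatorname{div}(\Phi v)=(1+\langle a,u\rangle)\sum_l\Phi_l-\sum_l(1-\langle a,a_l\rangle)\Phi_l-\kappa\langle a,u\rangle\Phi=\Psi-\beta\Phi,\tag{9}$$

where the last equality holds away from the finitely many zeros of $\Phi$.

By (8), $\langle a,\varphi_t(u)\rangle=N'(t)/N(t)$. Hence the Jacobian of $\varphi_t$ on $\mathbb{S}$ is $J_t(u)=N(t)^{-(d-1)}$. Changing variables from the initial position to the current one shows that clock $l$ stops the motion at $u$ with density $\beta_l(u)\Omega(u)$, where

$$\Omega(u)=\int_{-\infty}^0\Psi(\varphi_tu)\,J_t(u)\exp\Big(-\int_t^0\beta(\varphi_\tau u)\,d\tau\Big)dt.\tag{10}$$

It suffices to prove that $\Omega=\Phi$ almost everywhere and that no mass is lost.

Fix $u\ne\pm a$ with $\Phi(u)>0$. Let $t_0<0$ be the last negative time at which $\Phi(\varphi_tu)=0$, with $t_0=-\infty$ if there is none. On $(t_0,0]$, consider

$$H(t)=\Phi(\varphi_tu)\,J_t(u)\exp\Big(-\int_t^0\beta(\varphi_\tau u)\,d\tau\Big).$$

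By (9), $H'(t)$ is the integrand in (10). Moreover, $H(t)\to0$ as $t\downarrow t_0$. Indeed, the first factor vanishes in the limit if $t_0$ is finite, and the Jacobian does if $t_0=-\infty$. It follows that $\Phi(u)=H(0)\le\Omega(u)$.

The stopped mass cannot exceed the initial mass. Integrating (9) over $\mathbb{S}$, we obtain

$$\int\beta\Omega\,d\sigma\le\int\Psi\,d\sigma=\int\beta\Phi\,d\sigma\le\int\beta\Omega\,d\sigma.$$

Equality holds throughout, so all mass stops. Since $\beta>0$ almost everywhere, $\Omega=\Phi$ almost everywhere. ∎

Consider the Markov chain on $\{0,1,2,\dots\}$ that starts at $0$ and moves from $s$ to $s+1$ with probability $(s+d-1)/(2s+d-1)$, and to $s-1$ otherwise. Let $\pi_{p,s}$ be the probability that it is at $s$ after $p$ steps. This number is zero unless $p-s$ is even and nonnegative. We can now prove the main result.

**Theorem 2.** *Let the inputs of Algorithm 1 be i.i.d. from any distribution on $\mathbb{B}$ with mean $\mu$. Then the final pair $(s,u)$ has density*

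$$q_\mu(s,u)=\pi_{n,s}\,(1-\|\mu\|^2)^{(n-s)/2}\,(1+\langle\mu,u\rangle)^s\tag{11}$$

*with respect to counting measure and $\sigma$. In particular, the law $Q_\mu$ of $Y$ depends on the input distribution only through $\mu$. With $\kappa=s+d-1$, it satisfies*

$$\mathbb{E}Y=\mu,\qquad\operatorname{Cov}(Y)=\frac{I-\mu\mu^T}{n}+\frac{\mathbb{E}[\kappa(I-uu^T)]}{n^2},\tag{12}$$

$$\mathbb{E}\|Y-\mu\|^2\le\frac dn\Big(1+\min\Big\{1,\ \|\mu\|+\sqrt{d/n}\Big\}+\frac dn\Big).\tag{13}$$

*Proof.* Part I: We first prove (11). Rounding preserves the mean, so the rounded inputs are i.i.d. from a law $P$ on $\mathbb{S}$ with mean $\mu$. The order of the list plays no role, and we may shuffle it after every input.

Put $D=1-\|\mu\|^2$. We claim that, after $p$ inputs and on the event that the list has length $s$, the state $(u,a_1,\dots,a_s)$ has density

$$\pi_{p,s}\,D^{(p-s)/2}\prod_{l=1}^s(1+\langle a_l,u\rangle)\tag{14}$$

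with respect to $\sigma\otimes P^{\otimes s}$. This is true for $p=0$. Assume it for $p$, and write $C=\pi_{p,s}D^{(p-s)/2}$.

The next rounded input $a$ is independent of the state. Thus $(u,a_1,\dots,a_s,a)$ has density $C\Phi$ with respect to $\sigma\otimes P^{\otimes(s+1)}$. Exchanging $a$ with $a_l$ preserves this reference measure and turns $\Phi$ into $(1+\langle a,u\rangle)\Phi_l$. Each exchange has probability $1/(\kappa+s)$, and no exchange has probability $\kappa/(\kappa+s)$. After Step 2 the density is therefore $C\Psi/(\kappa+s)$.

Apply Lemma 1 for each fixed $(a_1,\dots,a_s,a)$. Clock $0$ produces a list of length $s+1$ with density

$$C\,\frac{\kappa}{\kappa+s}\,(1+\langle a,u\rangle)\Phi(u).$$

Clock $l\ge1$ produces the density $C(1-\langle a,a_l\rangle)\Phi_l/(\kappa+s)$. The two discarded vectors do not appear in $\Phi_l$, and

$$\iint(1-\langle a,a_l\rangle)\,dP(a)\,dP(a_l)=D.$$

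After summing over $l$ and relabeling, the shortened list has density

$$CD\,\frac{s}{\kappa+s}\prod_{l=1}^{s-1}(1+\langle a_l,u\rangle).$$

The fractions $\kappa/(\kappa+s)$ and $s/(\kappa+s)$ are the transition probabilities of the chain. This proves (14) for $p+1$. Integrating out the list at $p=n$ gives (11).

Part II: We next compute the moments. They are polynomials in $\mu$, so we may assume $\|\mu\|<1$. Fix $e\in\mathbb{R}^d$ and put $e^\perp=e-\langle e,u\rangle u$. We have the identity

$$\big\langle e-\langle e,\mu\rangle\mu,\nabla_\mu q_\mu\big\rangle+n\langle e,\mu\rangle q_\mu=\kappa\langle e,u\rangle q_\mu+\operatorname{div}(q_\mu e^\perp),\tag{15}$$

because differentiation of (11) shows that each side equals

$$s\,\frac{\langle e,\mu\rangle+\langle e,u\rangle}{1+\langle\mu,u\rangle}\,q_\mu.$$

Multiply (15) by a function $h(s,u)$ that is smooth in $u$, sum over $s$, and integrate by parts on $\mathbb{S}$. This yields

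$$\big\langle e-\langle e,\mu\rangle\mu,\nabla_\mu\mathbb{E}h\big\rangle+n\langle e,\mu\rangle\mathbb{E}h=\mathbb{E}[\kappa\langle e,u\rangle h]-\mathbb{E}\langle e^\perp,\nabla_uh\rangle.$$

The choice $h=1$ gives $\mathbb{E}[\kappa u]=n\mu$. The choice $h=\kappa\langle e,u\rangle$ then gives

$$\operatorname{Var}(\kappa\langle e,u\rangle)=n\big(\|e\|^2-\langle e,\mu\rangle^2\big)+\mathbb{E}\big[\kappa(\|e\|^2-\langle e,u\rangle^2)\big].$$

These two relations are (12). Taking the trace, we get

$$\mathbb{E}\|Y-\mu\|^2=\frac{d-\|\mu\|^2}{n}+\frac{(d-1)\mathbb{E}\kappa}{n^2}.\tag{16}$$

The left side also equals $\mathbb{E}\kappa^2/n^2-\|\mu\|^2$. Hence $\mathbb{E}[s\kappa]=nd+n(n-1)\|\mu\|^2$. Since $s\le\kappa$ and $s\le n$, it follows that $\mathbb{E}s\le\min\{n,\ n\|\mu\|+\sqrt{nd}\}$. Substitution in (16) proves (13). ∎

## V. Convergence Analysis

By Theorem 2, the errors $\zeta_j^k=y_j^k-\nabla f_j(x_j^k)$ are independent across agents and have mean zero, given the past. By (6), they satisfy $\|\zeta_j^k\|\le G(2+d/n)$. Thus (7) is ordinary decentralized SGD with bounded unbiased noise.

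It is also the case $b_{ij}^k=w_{ij}$, $\Lambda_j^k=\lambda^kI$ of (2), with $y_j^k$ as the stochastic gradient, so the convex and non-convex results of [1] apply. For example, if $F$ is convex and has a minimizer, $\sum_k\lambda^k=\infty$, and $\sum_k(\lambda^k)^2<\infty$, then all agents converge almost surely to a common minimizer [1, Theorem 2]. For comparison with our lower bounds, we need the leading constant in the strongly convex case.

**Theorem 3.** *Under Assumptions 1 and 2, let $F$ be $\alpha$-strongly convex with minimizer $x^*$, and run (7) with $\lambda^k=1/(\alpha(k+1))$. Let $\gamma\le1$ satisfy $\|\nabla f_j(x^*)-c_j(x^*)\|\le\gamma G$ for all $j$, and put*

$$U^k=\frac1m\sum_j\|x_j^k-x^*\|^2,\qquad\Gamma=1+\min\{1,\gamma+\sqrt{d/n}\}+\frac dn.$$

*Then $U^k\to0$ almost surely, and for $k\ge1$,*

$$\mathbb{E}U^k\le\frac{\Gamma\,dG^2}{\alpha^2mnk}+Kk^{-3/2},\qquad\mathbb{E}(U^k)^2\le Kk^{-2}.\tag{17}$$

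*The constant $K$ depends only on $\alpha,L,\rho,G,d,n,m$ and on upper bounds for $U^0$ and $\max_j\|\nabla f_j(x^*)\|$.*

*Proof.* We allow $K$ to change from line to line. Let $\bar x^k$ and $\bar\zeta^k$ be averages over agents. Put $e^k=\bar x^k-x^*$ and $\Delta^k=\frac1m\sum_j\|x_j^k-\bar x^k\|^2$, so that $U^k=\|e^k\|^2+\Delta^k$.

Part I: We first bound the moments of $U^k$. Since $\frac1m\sum_j\|y_j^k\|^2\le K(1+U^k)$, Assumption 2 and Young's inequality give

$$\Delta^{k+1}\le\rho\Delta^k+K(\lambda^k)^2(1+U^k).\tag{18}$$

The average of the $\nabla f_j(x_j^k)$ has norm at most $L\sqrt{U^k}$, and it is within $L\sqrt{\Delta^k}$ of $\nabla F(\bar x^k)$. Strong convexity therefore yields

$$\mathbb{E}_k\|e^{k+1}\|^2\le(1-2\alpha\lambda^k)\|e^k\|^2+2L\lambda^k\|e^k\|\sqrt{\Delta^k}+(\lambda^k)^2\big(L^2U^k+\mathbb{E}_k\|\bar\zeta^k\|^2\big).\tag{19}$$

The middle term is at most $\frac{1-\rho}{2}\Delta^k+K(\lambda^k)^2\|e^k\|^2$. Adding (18) and (19), we find that for all $k$ beyond a fixed index,

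$$\mathbb{E}_kU^{k+1}\le\Big(1-\frac{3}{2(k+1)}\Big)U^k+\frac{K}{(k+1)^2}.\tag{20}$$

Up to that index, $U^k\le K$ because the noise is bounded. Lemma 2 in the Appendix gives $\mathbb{E}U^k\le K/k$. Then (18) gives $\mathbb{E}\Delta^k\le K/k^2$.

The stacked error at time $k+1$ is a vector determined by the past plus a centered vector of norm at most $K\lambda^k$. Expanding its fourth power gives

$$\mathbb{E}_k(U^{k+1})^2\le(\mathbb{E}_kU^{k+1})^2+K(\lambda^k)^2\,\mathbb{E}_kU^{k+1}+K(\lambda^k)^4.$$

Together with (20), this implies, for large $k$,

$$\mathbb{E}(U^{k+1})^2\le\Big(1-\frac{5}{2(k+1)}\Big)\mathbb{E}(U^k)^2+\frac{K}{(k+1)^3}.$$

Lemma 2 proves the second bound in (17). In particular $\sum_k(U^k)^2<\infty$ almost surely, so $U^k\to0$.

Part II: We now identify the leading constant. The inputs of agent $j$ have a mean of norm at most $\gamma+2L\|x_j^k-x^*\|/G$. By (13) and independence across agents,

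$$\mathbb{E}_k\|\bar\zeta^k\|^2\le V+K\sqrt{U^k},\qquad V=\frac{\Gamma dG^2}{mn}.$$

Take expectations in (19), and use Part I and the Cauchy–Schwarz inequality. For $k\ge1$ this gives

$$\mathbb{E}\|e^{k+1}\|^2\le\frac{k-1}{k+1}\,\mathbb{E}\|e^k\|^2+\frac{V}{\alpha^2(k+1)^2}+Kk^{-5/2}.$$

Multiplying by $k(k+1)$ and summing yields $k(k+1)\mathbb{E}\|e^{k+1}\|^2\le kV/\alpha^2+K\sqrt k$. Adding the bound on $\mathbb{E}\Delta^{k+1}$ completes the proof. ∎

## VI. Privacy Analysis

Theorem 2 allows the entire run to be simulated, without any samples, from the exact local gradients at the visited points. This gives perfect privacy. It also limits what is disclosed about the objectives away from the optimum.

**Theorem 4.** *Under Assumptions 1 and 2:*

1. *Algorithm (7) is perfectly private for every batch size $n\ge1$ and every stepsize sequence. No convexity is required.*
2. *Let $\mathbb{P}$ and $\mathbb{P}'$ be the laws of the infinite transcript under two collections of data distributions, with objectives $f_j$ and $\tilde f_j$. Suppose that $\|\nabla\tilde f_j-c_j\|\le\tilde\gamma G$ everywhere for some $\tilde\gamma<1$, which can be arranged by enlarging $G$. Then*
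$$\mathrm{KL}(\mathbb{P}\|\mathbb{P}')\le\frac{n}{(1-\tilde\gamma^2)G^2}\sum_{k\ge0}\sum_j\mathbb{E}_{\mathbb{P}}\|\nabla f_j(x_j^k)-\nabla\tilde f_j(x_j^k)\|^2.\tag{21}$$
3. *If, in addition, the conditions of Theorem 3 hold and $\|\nabla f_j(x)-\nabla\tilde f_j(x)\|\le\nu\|x-x^*\|^2$ for all $x$ and $j$, then $\mathrm{KL}(\mathbb{P}\|\mathbb{P}')\le K\nu^2/(1-\tilde\gamma^2)$.*

*Proof.* Every state and message in (7) is a public function of the vectors $y_j^k$ produced so far. Given the past, the outputs $Y_j^k$ of agents outside the coalition are independent of each other and of the coalition's current samples and random choices. By Theorem 2, they have laws $Q_{\mu_j^k}$, where

$$\mu_j^k=\frac{\nabla f_j(x_j^k)-c_j(x_j^k)}{G}.$$

These transition kernels involve $\mathcal{D}_j$ only through $\nabla f_j$. They determine all finite-dimensional distributions, and hence the law of the infinite sequence. This proves 1).

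For 2), take distinct $\mu,\mu'\in\mathbb{B}$ with $\|\mu'\|<1$. The line through them meets $\mathbb{S}$ at two points, whose distances from $\mu'$ have product $1-\|\mu'\|^2$. Let $P$ and $P'$ be the laws on these two points with means $\mu$ and $\mu'$. Their chi-square divergence is $\|\mu-\mu'\|^2/(1-\|\mu'\|^2)$. Algorithm 1 maps $P^{\otimes n}$ to $Q_\mu$ and $P'^{\otimes n}$ to $Q_{\mu'}$. By data processing,

$$\mathrm{KL}(Q_\mu\|Q_{\mu'})\le n\,\mathrm{KL}(P\|P')\le\frac{n\|\mu-\mu'\|^2}{1-\|\mu'\|^2}.$$

The chain rule bounds the relative entropy over every finite horizon, and the increasing limit gives (21).

Finally, $\sum_j\|x_j^k-x^*\|^4\le m^2(U^k)^2$. Hence 3) follows from (21) and (17). ∎

**Remark 4.** Under any prior on the data sets, part 1) says that the data and the transcript are conditionally independent given the functions $\nabla f_j$. In the entropy terms of [1], every attribute $X$ of the data satisfies $h(X\mid\text{transcript})\ge h(X\mid\nabla f_1,\dots,\nabla f_m)$ whenever these quantities are defined. In the sensor problem, replacing an agent's measurements by any others with the same average leaves the law of the transcript unchanged.

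For some losses, the function $\nabla f_j$ itself identifies the records, and part 3) is then the relevant statement. Its last hypothesis holds if the two collections have Lipschitz Hessians and share their local gradients and Hessians at $x^*$. Even an infinite transcript cannot distinguish such collections without error.

## VII. Optimality Analysis

We first consider one message, with $G=1$. A *release rule* is any randomized map from $\mathbb{B}^n$ to $\mathbb{R}^d$. We call it *admissible* if, for i.i.d. inputs from any distribution with mean $\mu$, its output has mean $\mu$ and a law depending only on $\mu$. The second bound below adapts the trace argument of Gill and Massar [20].

**Theorem 5.** *For every admissible rule and every $\mu$ with $\|\mu\|<1$,*

$$\mathbb{E}\|Y-\mu\|^2\ge\max\left\{\frac{d(1-\|\mu\|^2)}{n},\ \frac{\big(d-1+\sqrt{1-\|\mu\|^2}\big)^2}{n^2}\right\}.\tag{22}$$

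*Consequently, the worst-case mean squared error of Algorithm 1 is within a factor of three of the optimum for all $n$ and $d$. At $\mu=0$, its ratio to the optimum tends to one as $n/d\to\infty$ and as $n/d\to0$.*

*Proof.* Part I: Fix a unit vector $e$, and consider the laws on the two endpoints of the chord through $\mu$ in direction $e$. Parametrize them by their means $\mu+te$. At $t=0$, the Fisher information of $n$ samples is $n/(1-\|\mu\|^2)$. The Cramér–Rao inequality gives $\operatorname{Var}\langle e,Y\rangle\ge(1-\|\mu\|^2)/n$. The output law is the same for every chord, so we may sum over an orthonormal basis. This proves the first bound.

Part II: For $a\in\mathbb{B}$, let $M_a$ be the output law when one uniformly chosen input is $a$ and all others are $\mu$. Let $P$ be finitely supported with mean $a$. The input laws $(1-\epsilon)\delta_\mu+\epsilon P$ and $(1-\epsilon)\delta_\mu+\epsilon\delta_a$ have the same mean, and hence the same output law. Comparing coefficients of $\epsilon$ in these output laws, and in their mean, gives

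$$\int M_z\,dP(z)=M_a,\qquad n\int y\,d(M_a-M_\mu)(y)=a-\mu.\tag{23}$$

Thus $a\mapsto M_a$ is affine. Since $\mu$ is an interior point, each $M_a$ is bounded by a multiple of $M_\mu$. There is therefore a bounded vector function $S$ with

$$\frac{dM_a}{dM_\mu}=1+\langle S,a-\mu\rangle.$$

Take expectations under $M_\mu$, which is the output law at mean $\mu$. Normalization and (23) give $\mathbb{E}S=0$ and $n\,\mathbb{E}[(Y-\mu)S^T]=I$.

Nonnegativity of the density, for $a$ in a countable dense subset of $\mathbb{B}$, implies $\|S\|\le1-\langle S,\mu\rangle$ almost surely. Put $A=(I-\mu\mu^T)^{1/2}$. Squaring gives $\|AS\|^2\le1-2\langle S,\mu\rangle$, so $\mathbb{E}\|AS\|^2\le1$. Hence

$$d-1+\sqrt{1-\|\mu\|^2}=\operatorname{tr}A=n\,\mathbb{E}\langle Y-\mu,AS\rangle\le n\sqrt{\mathbb{E}\|Y-\mu\|^2}.$$

This proves the second bound.

At $\mu=0$, the right side of (22) is $d\max\{n,d\}/n^2$. The right side of (13) never exceeds $d(2n+d)/n^2$, and at $\mu=0$ it is at most $d(n+\sqrt{nd}+d)/n^2$. The remaining claims follow. ∎

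**Remark 5.** For radius $G$, the bound at $\mu=0$ is multiplied by $G^2$. Hence no admissible rule with finite variance exists without a bound on the gradients. The case $n=1$ also shows that averaging separate admissible releases of $n$ samples has error at least $d^2G^2/n$ at mean zero. Processing the batch jointly saves a factor of order $\min\{n,d\}$.

We now remove all restrictions on the form of the procedure. Consider the problems

$$\ell_j(x,\xi)=\frac\alpha2\|x\|^2-\langle\xi,x\rangle,\qquad\mathcal{D}_1=\dots=\mathcal{D}_m=P,\tag{24}$$

where $P$ is supported on $G\mathbb{B}$ and has mean $\theta$. They satisfy Assumption 1 with $c_j(x)=\alpha x$, and $x^*=\theta/\alpha$.

Allow any procedure that draws at most $B$ samples per agent and announces an estimate $\hat x$ whose law depends only on the functions $\nabla f_j$. It may be biased, adaptive, or run by a trusted center. This class includes every perfectly private algorithm whose estimate can be read from its transcript. Let $R(B,\gamma)$ be the infimum over these procedures of the worst-case value of $\mathbb{E}\|\hat x-x^*\|^2$ over problems (24) with $\|\theta\|\le\gamma G$.

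**Theorem 6.** *For $0<\gamma<1$,*

$$R(B,\gamma)\ge\frac{dG^2}{\alpha^2}\left(\frac{mB}{1-\gamma^2}+\frac{\pi^2d}{\gamma^2}\right)^{-1}.\tag{25}$$

*For $0<\gamma\le1$,*

$$1\le\liminf_{B\to\infty}\frac{\alpha^2mB}{dG^2}R(B,\gamma)\le\limsup_{B\to\infty}\frac{\alpha^2mB}{dG^2}R(B,\gamma)\le1+\gamma.\tag{26}$$

*The upper bound is approached by (7), with a large fixed batch size, on every network satisfying Assumption 2.*

*Proof.* Put $h=\gamma G/\sqrt d$, and give the coordinates of $\theta$ independent priors on $[-h,h]$ as in Lemma 3 of the Appendix. Fix a coordinate $p$ and condition on the others.

The law of $\hat x$ depends only on $\theta$. We may therefore compute it with $P$ supported on the endpoints of the chord of $G\mathbb{B}$ through $\theta$ parallel to the $p$th axis. These endpoints do not depend on $\theta_p$. The Fisher information about $\theta_p$ in all $mB$ samples is

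$$\frac{mB}{G^2-\|\theta\|^2}\le\frac{mB}{(1-\gamma^2)G^2}.$$

Lemma 3 bounds the Bayes error of $\alpha\hat x_p$ as an estimator of $\theta_p$. The joint law of $(\theta,\hat x)$ is the same whichever coordinate is chosen, so these $d$ bounds can be added. This gives (25).

The quantity $R(B,\gamma)$ is nondecreasing in $\gamma$. Applying (25) with arbitrarily small values of $\gamma$ proves the lower bound in (26).

For the upper bound, run (7) from zero for $k=\lfloor B/n\rfloor$ iterations and announce the state of a uniformly chosen agent. Theorem 4 shows that this procedure is allowed. Theorem 3 applies with a constant $K$ that is uniform over (24), so the limit superior is at most $\Gamma$. Letting $n\to\infty$ completes the proof. ∎

**Remark 6.** Without privacy, the sample mean solves (24) with worst-case error $G^2/(\alpha^2mB)$. Perfect privacy therefore costs a factor of order $d$, and asymptotically exactly $d$ as $\gamma\to0$. For $n\ge d$ we have $\Gamma\le3$. Thus the guarantee of Theorem 3, which holds for general strongly convex problems, is asymptotically within a factor of three of the centralized lower bound.

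## VIII. Conclusions

Random stepsizes obscure a single gradient but, over a long run, disclose the distribution from which the gradients are drawn. We have shown that the dependence of a message on this distribution can be reduced exactly to a dependence on its mean. This takes a fixed batch and polynomial time, and it needs no encryption or additional messages. Exact convergence is preserved. The cost appears in the variance, and we have determined it within a factor of three for all batch sizes and dimensions. The best constant remains open when $n$ and $d$ are comparable or when the mean gradient is a substantial fraction of $G$. We have not analyzed finite-precision implementations.

## Appendix

**Lemma 2** (Chung [22]). *Let $a_k\ge0$ satisfy $a_{k+1}\le(1-\frac{c}{k+1})a_k+C(k+1)^{-p-1}$ for all $k\ge k_0\ge1$, where $c>p>0$. Then $a_k\le C'k^{-p}$ for $k\ge k_0$, where $C'$ depends only on $c,p,C,k_0$, and an upper bound for $a_{k_0}$.*

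**Lemma 3** (van Trees inequality [23]). *Let an observation take finitely many values, with probabilities that are positive and continuously differentiable in $t\in[-h,h]$. Suppose that its Fisher information is at most $\mathcal{I}$ throughout this interval. If $t$ has prior density $h^{-1}\cos^2(\pi t/(2h))$, then every possibly randomized estimator $\hat t$ satisfies $\mathbb{E}(\hat t-t)^2\ge(\mathcal{I}+\pi^2/h^2)^{-1}$.*
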